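# Learning Lipschitz Functions at the Gaussian Rate under Every Log-Concave Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bizeul and Klartag proved that regression of a Lipschitz function from $n$ noisy values, under any isotropic log-concave design in $\mathbb R^d$, has minimax risk at least of order $\log d/\log n$ when $n$ is subexponential in $d$. The known matching upper bounds rest on a polynomial approximation property that fails for some of these designs. We prove the matching upper bound for all of them. The main step is to show that the heat kernel of the Langevin diffusion, started from a typical point, has bounded $L^2$ norm after time $O(\log d)$. Given the score of the smoothed design, our estimator reaches risk $\varepsilon^2$ with $(d/\varepsilon)^{O(1/\varepsilon^2)}$ samples and operations. It also extends polynomial-time agnostic learning of sets of bounded surface area from the Gaussian measure to every known isotropic log-concave measure.

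## 1. Introduction

Nonparametric regression suffers from the curse of dimensionality in the worst case, but not under every design. Let $\mu$ be a probability measure on $\mathbb R^d$, let $f$ be $1$-Lipschitz, and suppose that we observe $n$ independent pairs
$$X_i\sim\mu,\qquad Y_i=f(X_i)+\xi_i, \tag{1}$$
with independent noises $\xi_i\sim\mathcal N(0,1)$. The minimax risk of the design $\mu$ is
$$\mathcal R_n^*(\mu)=\inf_{\hat f}\ \sup_{f\ 1\text{-Lipschitz}}\ \mathbb E\,\|\hat f-f\|^2_{L^2(\mu)} .$$
For the standard Gaussian measure, $f$ is within $\varepsilon$ of a polynomial of degree $1/\varepsilon^2$. Hence $d^{O(1/\varepsilon^2)}$ samples suffice, although no two of them are close to each other.

Bizeul and Klartag [BK25] studied this problem for isotropic log-concave designs. They proved the lower bound $\log d/\log n$ for all of them, and a matching upper bound whenever polynomials approximate Lipschitz functions at the Gaussian rate. That property was recently established for strongly log-concave measures [GR26]. It is false in general: under the two-sided exponential law, the approximation error decays only logarithmically in the degree (see [Lub07] and [BK25, Section 2.3]). This left open whether some log-concave designs are harder than the Gaussian one, or whether polynomials are simply the wrong basis for them.

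We show that the Gaussian rate holds for every isotropic log-concave design. We use the basis that the design itself provides, through the diffusion operator
$$\mathcal L=-\Delta+\nabla V\cdot\nabla ,$$
where $e^{-V}$ is the density. Learning in this basis is a classical idea [BN04, CL06]. Its bias is easy to control, since a Lipschitz function has bounded Dirichlet energy. The difficulty is the variance: $\mathcal L$ may have essential spectrum, so its low-energy subspace can be infinite-dimensional. We prove that, outside a set of small measure, this subspace behaves as if its dimension were polynomial in $d$.

The same question arises in classification. Klivans, O'Donnell and Servedio [KOS08] showed that sets of Gaussian surface area $\Gamma$ are agnostically learnable in time $d^{O(\Gamma^2/\varepsilon^4)}$, and the exponent was improved to $\tilde O(\Gamma^2/\varepsilon^2)$ in [PSW26]. For general log-concave measures, polynomial regression handles functions of a fixed number of halfspaces [KKM13]. We obtain the exponent $\tilde O(\Gamma^2/\varepsilon^2)$ for all sets of surface area $\Gamma$, under every isotropic log-concave measure.

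As in the definition of $\mathcal R_n^*(\mu)$, our estimators depend on $\mu$. If $\mu$ is unknown, the same number of labels suffices once enough unlabeled points are available. We do not obtain a polynomial bound on the number of those points.

## 2. The design and its diffusion operator

The letters $c,C$ denote positive universal constants, and $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm. We make a single assumption, which includes the isotropic case.

**Assumption 1 (Design).** *The measure $\mu$ has a log-concave density and $\operatorname{Cov}(\mu)\preccurlyeq I$.*

### 2.1. Normalization and smoothing

The Poincaré constant $C_P(\mu)$ is the best constant in $\operatorname{Var}_\mu f\le C_P(\mu)\int|\nabla f|^2d\mu$. The Kannan–Lovász–Simonovits conjecture, now a theorem [BKL26, Theorem 1.1], states that $C_P(\mu)\le C$ under Assumption 1. We use it only here.

In the proofs, we multiply the covariates and the regression labels by a small universal constant. We may thus assume that $C_P(\mu)\le1/2$, that $f$ is still $1$-Lipschitz, and that the noise has variance at most one. Risks and surface areas change by universal factors.

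Next, we perturb each covariate. For $\tau\in(0,1/2]$, let
$$\tilde X=X+\tau Z,\qquad Z\sim\mathcal N(0,I),$$
and let $\nu=e^{-V}dx$ be the law of $\tilde X$. Convolution preserves log-concavity, and the Poincaré constant is subadditive under convolution. So $V$ is smooth and
$$0\preccurlyeq\nabla^2V\preccurlyeq\beta I\quad\text{with }\beta=\tau^{-2},\qquad C_P(\nu)\le1. \tag{2}$$
The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\nu$.

### 2.2. Standard properties of the Langevin flow

Let $\varphi_t(x)$ solve
$$d\varphi_t(x)=-\nabla V(\varphi_t(x))\,dt+\sqrt2\,dB_t,\qquad\varphi_0(x)=x,$$
with the same Brownian motion for all $x$. The semigroup $P_tf(x)=\mathbb Ef(\varphi_t(x))$ is reversible for $\nu$. It equals $e^{-t\mathcal L}$, where $\mathcal L$ is the self-adjoint operator with quadratic form $\int|\nabla f|^2d\nu$ on $H^1(\nu)$. The heat kernel $k_t$ is defined by $P_tf(x)=\int k_t(x,y)f(y)\,d\nu(y)$. Convexity of $V$ has three classical consequences.

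*Concentration* [BGL14, Sections 5.4–5.5]. For every $1$-Lipschitz $D$, every $x$ and every $a\ge0$,
$$\mathbb P\big(D(\varphi_t(x))\ge P_tD(x)+a\big)\le e^{-a^2/4t}. \tag{3}$$

*Wang's Harnack inequality* [Wan97], [BGL14, Section 5.6]. For bounded $f\ge0$,
$$(P_tf(x))^2\le P_t(f^2)(y)\,e^{|x-y|^2/2t}. \tag{4}$$

*Ledoux's inequality* [Led04]. For bounded Lipschitz $f$,
$$\|f-P_tf\|_1\le\sqrt{2t}\,\|\nabla f\|_1. \tag{5}$$

## 3. The heat kernel at a typical point

The Poincaré inequality describes mixing from a warm start. A single point is far from a warm start: even for the Gaussian measure, its density after unit time has an $L^2$ norm exponential in $d$. We show that time $O(\log d)$ nevertheless suffices for most points.

### 3.1. Typical trajectories merge

We first transfer the spectral gap from functions to vector fields. The quadratic form below is that of the Helffer–Sjöstrand operator [HS94]. Write $H=\nabla^2V$.

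**Lemma 1 (Gap for vector fields).** *For every $u\in H^1(\nu;\mathbb R^d)$,*
$$\|u\|_2^2\le2\,\mathcal Q(u),\qquad\text{where }\ \mathcal Q(u)=\int\big(|\nabla u|^2+u^\top Hu\big)\,d\nu .$$

*Proof.* Since $H$ is bounded, we may assume that $u$ is smooth and compactly supported. Let $\nabla^*u=\nabla V\cdot u-\operatorname{div}u$. Integration by parts gives
$$\|\nabla^*u\|_2^2=\int\Big(\sum_{i,j}\partial_iu_j\,\partial_ju_i+u^\top Hu\Big)d\nu\le\mathcal Q(u).$$
Let $m=\int u\,d\nu$. The function $\nabla^*u$ has mean zero and $\operatorname{Var}_\nu(m\cdot x)\le|m|^2$, so
$$|m|^2=\int(m\cdot x)\,\nabla^*u\,d\nu\le|m|\,\mathcal Q(u)^{1/2}.$$
Thus $|m|^2\le\mathcal Q(u)$. The Poincaré inequality gives $\|u-m\|_2^2\le\mathcal Q(u)$, and we add the two bounds. ∎

Lemma 1 controls the expectation of the Jacobian of the flow. We need its second moment. The point is that the second moment also evolves by a self-adjoint semigroup, to which the same gap applies.

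**Proposition 1 (Average contraction).** *For every $t\ge0$,*
$$\iint\mathbb E\,|\varphi_t(x)-\varphi_t(x')|^2\,d\nu(x)\,d\nu(x')\le2d\,e^{-t/2}.$$

*Proof.* The Jacobian $J_t$ of $\varphi_t$ at $x$ satisfies $\dot J_t=-H(\varphi_t(x))J_t$ and $J_0=I$. In particular, its operator norm is at most one. For a matrix field $M\in L^2(\nu;\mathbb R^{d\times d})$, set
$$\mathcal S_tM(x)=\mathbb E\big[J_t^\top M(\varphi_t(x))J_t\big],\qquad\mathcal HM=HM+MH .$$
Each $\mathcal S_t$ is a contraction, and $\mathcal H$ is bounded and self-adjoint. Differentiating $s\mapsto J_s^\top M(\varphi_t(x))J_s$ and using the Markov property at time $s$ gives
$$\mathcal S_t=P_t-\int_0^t\mathcal S_s\,\mathcal H\,P_{t-s}\,ds .$$
By Gronwall's lemma this equation has a unique locally bounded solution. Duhamel's formula shows that $e^{-t(\mathcal L+\mathcal H)}$ solves it, so $\mathcal S_t=e^{-t(\mathcal L+\mathcal H)}$.

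The quadratic form of $\mathcal L+\mathcal H$ is
$$\int\Big(|\nabla M|^2+\operatorname{tr}(M^\top HM)+\operatorname{tr}(MHM^\top)\Big)d\nu .$$
The last term is nonnegative. Lemma 1, applied to each column of $M$, bounds the rest below by $\|M\|_2^2/2$. Taking $M$ constant equal to $I$, we get
$$\int\mathbb E|J_t|^2d\nu=\langle I,\mathcal S_tI\rangle\le d\,e^{-t/2}.$$
Finally, fix the Brownian path and apply the Poincaré inequality to each coordinate of $\varphi_t$. This gives $\iint|\varphi_t(x)-\varphi_t(x')|^2d\nu\,d\nu\le2\int|J_t|^2d\nu$. Taking expectations concludes the proof. ∎

### 3.2. From merging trajectories to a bounded kernel

Wang [Wan97] derived hyperboundedness of the semigroup from (4) when the invariant measure has Gaussian tails. Our measure may have exponential tails. We use instead the Gaussian tails (3) of the transition law.

**Theorem 1 (Heat kernel bound).** *Assume (2) and let $\eta\in(0,1)$. There is a set $\Omega_\eta$ with $\nu(\Omega_\eta)\ge1-\eta$ such that*
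$$\int k_t(x,y)^2\,d\nu(y)\le11\qquad\text{for all }x\in\Omega_\eta\text{ and }t\ge10\log(8d/\eta).$$

*Proof.* Let $T=2\log(8d/\eta)\ge4$ and
$$\Omega_\eta=\Big\{x:\int\mathbb E|\varphi_T(x)-\varphi_T(x')|^2d\nu(x')\le\tfrac14\Big\}.$$
Proposition 1 and Markov's inequality give $\nu(\Omega_\eta^c)\le8de^{-T/2}=\eta$.

Fix $x\in\Omega_\eta$ and a bounded $f\ge0$ with $\|f\|_2=1$. The set $A=\{P_{4T}(f^2)\le2\}$ has measure at least $1/2$. Let $D$ be the distance to $A$. By (4),
$$P_{4T}f\le\sqrt2\,\exp(D^2/16T)\quad\text{everywhere}.$$

The function $D$ is $1$-Lipschitz and vanishes on $A$, so $1\ge\operatorname{Var}_\nu D\ge\frac12(\int D\,d\nu)^2$. The invariance of $\nu$ and the definition of $\Omega_\eta$ then give
$$P_TD(x)\le\int D\,d\nu+\tfrac12\le2 .$$
Put $\zeta=(D(\varphi_T(x))-2)_+$. By (3), $\mathbb P(\zeta>a)\le e^{-a^2/4T}$, and hence $\mathbb Ee^{\zeta^2/8T}\le2$. Since $D(\varphi_T(x))^2\le8+2\zeta^2$,
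$$P_{5T}f(x)\le\sqrt2\,e^{1/2T}\,\mathbb Ee^{\zeta^2/8T}\le2\sqrt2\,e^{1/8}\le\sqrt{11}.$$
Taking the supremum over $f$ proves the claim at time $5T$. Later times follow because the semigroup contracts $L^2(\nu)$. ∎

**Remark 1 (The exceptional set).** The set $\Omega_\eta^c$ cannot be removed. If $d=1$ and $V$ is affine outside a compact interval, then $\mathcal L$ has essential spectrum and $P_t$ is never Hilbert–Schmidt. Note also that the bound does not involve $\beta$.

### 3.3. Definition of the estimator

Consider a pair $(\tilde X,\tilde Y)$ with $\tilde X\sim\nu$ and $|\tilde Y|\le1$, and let $g(x)=\mathbb E[\tilde Y\mid\tilde X=x]$. Theorem 1 lets us estimate $P_tg$ accurately for $t\gtrsim\log d$. At such times $P_tg$ is almost constant. We recover short-time information by combining several long times with signed coefficients. Linear inversion of a noise operator plays a similar role in population recovery [MS13].

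**Definition 1 (Filter and estimator).** *Let $\eta\in(0,1/2]$ and $t_\eta=260\log(2d/\eta^2)$. An $\eta$-admissible filter consists of a step $s>0$ and a nonzero polynomial $\Psi(z)=\sum_{j\le q}c_jz^j$ with $c_j=0$ whenever $js<t_\eta$. Given independent copies $(\tilde X_i,\tilde Y_i)_{i\le n}$, set*
$$K=\sum_jc_j\,k_{js},\qquad\hat g(x)=\frac1n\sum_{i=1}^n\tilde Y_i\,K(x,\tilde X_i). \tag{6}$$
*We write $\Lambda=\max(1,\sum_j|c_j|)$ and $n_0=(q+1)\lceil16\Lambda^2/\eta^4\rceil$.*

The constants are larger than Theorem 1 requires, so that they also serve in Section 5.

## 4. Statistical analysis

The error $\hat g-g$ is the sum of a fluctuation $\hat g-\Psi(P_s)g$ and a bias $\Psi(P_s)g-g$. We bound them in turn.

### 4.1. Variance

**Proposition 2 (Statistical error).** *For an $\eta$-admissible filter, $n\ge n_0$ and an independent test point $\tilde X\sim\nu$,*
$$\mathbb P\big(|\hat g(\tilde X)-\Psi(P_s)g(\tilde X)|>\eta\big)\le9\eta. \tag{7}$$

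*Proof.* For $x\in\Omega_\eta$, Theorem 1 gives $\|K(x,\cdot)\|_2^2\le11\Lambda^2$. So $\hat g(x)$ has mean $\Psi(P_s)g(x)$ and variance at most $11\Lambda^2/n$. By Chebyshev's inequality, the probability is at most $\eta+11\Lambda^2/(n\eta^2)\le2\eta$. ∎

The risk bounds below use the estimator only through (7).

### 4.2. Bias

For an integer $r\ge1$, consider the binomial tail
$$\Phi_r(z)=\sum_{j=r}^{2r}\binom{2r}{j}z^j(1-z)^{2r-j}.$$

**Proposition 3 (Bias of the binomial filter).** *The polynomial $\Phi_r$ is divisible by $z^r$, maps $[0,1]$ into itself, and its coefficients have absolute sum at most $9^r$. Moreover:*

*(i) $\|f-\Phi_r(P_s)f\|_2^2\le2s\,\|\nabla f\|_2^2$ for every $f\in H^1(\nu)$;*

*(ii) $0\le z^m(1-\Phi_r(z))\le e^{-m/4}$ for $z\in[0,1]$ and $1\le m\le r$.*

*Proof.* The absolute sum of the coefficients is at most $\sum_j\binom{2r}{j}2^{2r-j}\le9^r$. For $z\in[0,1]$, Markov's inequality gives
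$$1-\Phi_r(z)=\mathbb P\big(\mathrm{Bin}(2r,1-z)>r\big)\le\min\{1,2(1-z)\}.$$
Therefore $(1-\Phi_r(e^{-s\lambda}))^2\le2s\lambda$ for $\lambda\ge0$, and (i) follows from the spectral theorem. For (ii), Hoeffding's inequality gives $1-\Phi_r(z)\le e^{-r/4}$ when $z\ge3/4$. When $z\le3/4$, we have $z^m\le e^{-m/4}$. ∎

To get bias $O(\varepsilon)$ we take $s=\varepsilon^2$. Admissibility then requires $r\approx t_\eta/\varepsilon^2$, and the variance factor $81^r$ is $(d/\eta)^{O(1/\varepsilon^2)}$.

### 4.3. Rates for regression and classification

The proofs for this subsection are in Appendix A.

**Theorem 2 (Lipschitz regression).** *Under Assumption 1, let $\varepsilon\in(0,1/2]$.*

*(i) There is a subspace of $L^2(\mu)$, of dimension at most $(d/\varepsilon)^{C/\varepsilon^2}$, within distance $\varepsilon$ of every $1$-Lipschitz function.*

*(ii) If $n\ge(d/\varepsilon)^{C/\varepsilon^2}$, there is an estimator in model (1) such that $\mathbb E\|\hat f-f\|^2_{L^2(\mu)}\le\varepsilon^2$ for every $1$-Lipschitz $f$.*

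*In particular, $\mathcal R^*_n(\mu)\le C\log d/\log n$ for $d\ge2$ and $2\le n\le e^d$.*

Let $\mathsf H_\mu(\varepsilon)$ be the logarithm of the $\varepsilon$-packing number, in $L^2(\mu)$, of the $1$-Lipschitz functions with $\int f^2d\mu\le1$. For every isotropic log-concave $\mu$, Bizeul and Klartag prove that
$$\mathsf H_\mu(\varepsilon)\ge c\binom d{\lfloor c/\varepsilon\rfloor^2}\quad(d^{-c}<\varepsilon<1),\qquad\mathcal R_n^*(\mu)\ge c\,\frac{\log d}{\log n}\quad(d^5\le n\le e^{cd^c}).$$
See [BK25, Theorem 1.5 and Corollary 1.6]; the second bound appears in this form in their (25). Theorem 2 matches both.

**Corollary 1 (Sharp rate and entropy).** *For every isotropic log-concave $\mu$ on $\mathbb R^d$, with universal implicit constants,*
$$\mathcal R_n^*(\mu)\asymp\frac{\log d}{\log n}\quad(d^5\le n\le e^{cd^c}),\qquad\log\mathsf H_\mu(\varepsilon)\asymp\frac{\log d}{\varepsilon^2}\quad(d^{-c}<\varepsilon\le c).$$

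We turn to classification. For a measurable $\psi:\mathbb R^d\to\{-1,1\}$, define its surface area by
$$\Gamma_\mu(\psi)=\inf\Big\{\liminf_j\int|\nabla f_j|\,d\mu\ :\ f_j:\mathbb R^d\to[-1,1]\text{ Lipschitz},\ f_j\to\psi\text{ in }L^1(\mu)\Big\}.$$
For a regular set and a continuous density, this is twice the usual weighted surface area. Under an isotropic log-concave measure, a Boolean function of $k$ halfspaces has $\Gamma_\mu\le2k$. The notion also covers classifiers that depend on all directions. If $F$ is $1$-Lipschitz and $\mu(|F|\le a)\le\Gamma a$ for all $a>0$, then $\Gamma_\mu(\operatorname{sign}F)\le\Gamma$.

**Theorem 3 (Agnostic learning).** *Under Assumption 1, let $\Gamma\ge1$ and $\varepsilon\in(0,1/2]$. Let $(X,Y)$ have any law on $\mathbb R^d\times\{-1,1\}$ with $X\sim\mu$. From*
$$n\ge(d/\varepsilon)^{C\Gamma^2\log(1/\varepsilon)/\varepsilon^2}$$
*independent examples, one can build a randomized classifier $\hat\psi$ such that*
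$$\mathbb P(\hat\psi(X)\ne Y)\le\inf_{\Gamma_\mu(\psi)\le\Gamma}\mathbb P(\psi(X)\neq Y)+\varepsilon .$$
*The probability on the left includes the training sample.*

**Corollary 2 (Unknown design).** *Theorem 2(ii) and Theorem 3 also hold for a learner that does not know $\mu$, provided it receives a sufficiently large unlabeled sample. The size of this sample depends only on $d$, $\varepsilon$ and $\Gamma$.*

## 5. Computing the estimator in polynomial time

Formula (6) involves transition densities in dimension $d$. They must be known precisely, because the coefficients $c_j$ are large and cancel. We replace them by simulated weights. The only access to the design is through $\nabla V$, the negative score of the smoothed measure.

*A coupling that ends at a data point.* Run the diffusion from a labeled point and read the path backwards. By reversibility, this is a stationary path that ends at the labeled point. Drive a second path, started at the test point $x$, with the same noise. By Proposition 1 the two paths typically become close, and a small extra drift makes them meet. The likelihood ratio of that drift converts the observed label into an unbiased estimate of $P_tg(x)$. The last step is the coupling by change of measure of [ATW06], in a discrete form close to that of [AC23].

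*Discarding bad starting points.* Occasionally the two paths do not approach each other, and the likelihood ratio has a huge variance. This event is rare, but not rare enough to survive multiplication by $\Lambda$. However, unbiasedness holds conditionally on the starting point of the stationary path. We can therefore test that point with independent noise, and discard it without creating bias.

Fix an $\eta$-admissible filter. Put $t_*=qs$ and $T=2\log(2d/\eta^2)$, so that $t_\eta=130T$. Let $h$ be the largest step such that $s/h$ is an integer and
$$\delta:=\beta\,t_*\sqrt{dh}\le\eta/n_0. \tag{8}$$
Set $G(x)=x-h\nabla V(x)$ and $\ell_0=\lceil T/h\rceil$.

> **Algorithm 1 (Weights of one example).**
> *Input:* a test point $x$, a data point $y$, and an integer $\ell$ with $t_\eta\le\ell h\le t_*$.
>
> 1. Set $U_\ell=y$. For $k=\ell-1,\dots,0$, draw $U_k\sim\mathcal N(G(U_{k+1}),2hI)$.
> 2. Compute the forward residuals $\gamma_k=(U_{k+1}-G(U_k))/\sqrt{2h}$.
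> 3. Set $U'_0=x$ and $U'_{k+1}=G(U'_k)+\sqrt{2h}\,(\gamma_k-a_k)$. Here $a_k=0$ for $k<\ell_0$, and
> $$a_k=\frac{G(U_k')-G(U_k)}{(\ell-k)\sqrt{2h}}\qquad\text{for }\ell_0\le k<\ell .$$
> 4. Run $\ell_0$ steps of the chain $u\mapsto G(u)+\sqrt{2h}\,\bar\gamma_k$ from $x$ and from $U_0$, with the same fresh standard Gaussian vectors $\bar\gamma_k$. Let $\bar\Delta$ be the difference of the endpoints.
> 5. Return $\chi=(1-|\bar\Delta|)_+$ and $R=\exp\sum_k\big(a_k\cdot\gamma_k-|a_k|^2/2\big)$.

Split $n_0$ examples into $q+1$ batches of size $b=\lceil16\Lambda^2/\eta^4\rceil$, indexed by $j=0,\dots,q$. For each $j$ with $c_j\ne0$, run Algorithm 1 independently on each example of batch $j$, with $\ell=js/h$. Output
$$\hat g(x)=\sum_{j:\,c_j\ne0}c_j\,\frac{A_j}{\max(B_j,1/2)},\qquad A_j=\frac1b\sum_{i\in\text{batch }j}\chi_iR_i\tilde Y_i,\qquad B_j=\frac1b\sum_{i\in\text{batch }j}\chi_i. \tag{9}$$

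**Theorem 4 (Polynomial running time).** *The estimator (9) satisfies (7). Consequently, the guarantees of Theorem 2(ii) and Theorem 3 are achieved by predictors whose evaluation costs, respectively,*
$$(d/\varepsilon)^{O(1/\varepsilon^2)}\qquad\text{and}\qquad(d/\varepsilon)^{O(\Gamma^2\log(1/\varepsilon)/\varepsilon^2)}$$
*real operations, Gaussian draws and evaluations of $\nabla V$.*

The proof is in Appendix B.

*Access to the score.* We have $\nabla V(x)=\tau^{-2}(x-\mathbb E[X\mid\tilde X=x])$, and inverse-polynomial accuracy in each call suffices (Appendix B.4). When the density of $\mu$ is given, each call thus amounts to estimating the mean of an explicit log-concave density, a standard task for sampling algorithms [LV07].

## 6. Conclusion and further questions

*Comparison with polynomial methods.* Polynomial approximation rates vary widely among isotropic log-concave designs. Corollary 1 shows that the difficulty of Lipschitz regression does not. The spectral gap and convexity are enough to give the diffusion basis the same effective size as the Hermite basis, up to a constant in the exponent.

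*Unknown designs.* Polynomial least squares needs no knowledge of the design, whereas our estimator does. Corollary 2 removes this knowledge through density estimation, at a cost in unlabeled data that is at least exponential in $d$. We do not know whether polynomially many samples in total suffice for every unknown isotropic log-concave design.

*Sampling.* Theorem 1 and the spectral gap show that the Langevin diffusion mixes in $\chi^2$ divergence in time $O(\log d)$ from most starting points. It would be useful to recognize such points efficiently without first sampling from the target.

# Appendix

We use the normalization of Section 2.1. It is enough to reach accuracy $C\varepsilon$, since dividing $\varepsilon$ by a constant only changes the constant in the exponents.

## A. Proofs of the statistical results

For Theorem 2 we choose
$$\tau=\varepsilon/\sqrt d,\qquad\eta=\varepsilon^4,\qquad s=\varepsilon^2,\qquad r=\lceil t_\eta/s\rceil,\qquad\Psi=\Phi_r .$$
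This filter is $\eta$-admissible, with $\Lambda\le9^r$ and $n_0\le(d/\varepsilon)^{C/\varepsilon^2}$.

We will use a fourth-moment bound. Let $f_0$ be centered and $1$-Lipschitz under a measure with Poincaré constant at most one. The Poincaré inequality for $f_0$ and for $f_0^2$ gives
$$\mathbb Ef_0^2\le1,\qquad\mathbb Ef_0^4\le(\mathbb Ef_0^2)^2+4\,\mathbb Ef_0^2\le5. \tag{10}$$

### A.1. Proof of Theorem 2(i) and of the entropy bound

By Theorem 1, the operator $\mathcal K=\mathbf 1_{\Omega_\eta}\Phi_r(P_s)$ on $L^2(\nu)$ has squared Hilbert–Schmidt norm at most $11\cdot81^r$. Let $E$ be spanned by the constants and by the left singular vectors of $\mathcal K$ whose singular value exceeds $\varepsilon$. Then
$$\dim E\le1+11\cdot81^r/\varepsilon^2\le(d/\varepsilon)^{C/\varepsilon^2}.$$

Let $f$ be $1$-Lipschitz and $f_0=f-\int f\,d\nu$. By (10) and Proposition 3(i),
$$\|f_0-\mathcal Kf_0\|_2\le\|\mathbf 1_{\Omega_\eta^c}f_0\|_2+\|f_0-\Phi_r(P_s)f_0\|_2\le(5\eta)^{1/4}+\sqrt{2s}\le3\varepsilon .$$
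Since $\|f_0\|_2\le1$, the function $\mathcal Kf_0$ is within $\varepsilon$ of $E$. Hence $f$ is within $4\varepsilon$ of $E$ in $L^2(\nu)$.

The map $\mathcal Au(x)=\mathbb Eu(x+\tau Z)$ is a contraction from $L^2(\nu)$ to $L^2(\mu)$, and $|\mathcal Af-f|\le\tau\sqrt d=\varepsilon$. So $f$ is within $5\varepsilon$ of $\mathcal AE$ in $L^2(\mu)$. This proves (i).

For the entropy, apply (i) with accuracy $\varepsilon/4$, and let $D$ be the dimension of the subspace. An $\varepsilon$-separated family of $1$-Lipschitz functions of norm at most one projects to an $\varepsilon/2$-separated family in the unit ball of this subspace. A volume comparison gives $\mathsf H_\mu(\varepsilon)\le D\log(5/\varepsilon)$. This is the upper bound on the entropy in Corollary 1. ∎

### A.2. Proof of Theorem 2(ii) and of the rate

Write $[\cdot]$ for clipping to $[-1,1]$. Set aside one observation $(X_0,Y_0)$ to center the labels. Transform the others into
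$$\tilde X_i=X_i+\tau Z_i,\qquad\tilde Y_i=[\varepsilon(Y_i-Y_0)].$$
Conditionally on $Y_0$, these pairs are independent copies of a pair as in Section 3.3. Let $g$ be its regression function and let $\hat g$ satisfy (7). With a fresh $Z$, predict
$$\hat f(x)=Y_0+\varepsilon^{-1}[\hat g(x+\tau Z)].$$

*Effect of clipping and smoothing.* Put $F=f-Y_0$. Since the label noise is centered and independent,
$$\varepsilon^{-1}g(\tilde X)-F(\tilde X)=\mathbb E\Big[\varepsilon^{-1}\tilde Y-(Y-Y_0)+f(X)-f(\tilde X)\ \Big|\ \tilde X,Y_0\Big].$$
For every real $y$ we have $|\varepsilon^{-1}[\varepsilon y]-y|^2\le\varepsilon^2y^4$. Also $\mathbb E(Y-Y_0)^4\le C$ by (10). Jensen's inequality gives
$$\mathbb E\|\varepsilon^{-1}g-F\|_2^2\le C\varepsilon^2+2\tau^2d\le C\varepsilon^2. \tag{11}$$

*Bias.* The operator $I-\Phi_r(P_s)$ is a contraction and $F$ is $1$-Lipschitz. Proposition 3(i) and (11) give
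$$\varepsilon^{-2}\,\mathbb E\|g-\Phi_r(P_s)g\|_2^2\le4s+C\varepsilon^2\le C\varepsilon^2 .$$

*Fluctuation.* Since $|g|\le1$, clipping $\hat g$ does not increase its distance to $g$, and the clipped distance is at most $2$. By (7),
$$\mathbb E\big([\hat g(\tilde X)]-g(\tilde X)\big)^2\le2\eta^2+2\,\mathbb E\|g-\Phi_r(P_s)g\|_2^2+36\eta\le C\varepsilon^4 .$$
Together with (11) and $\mathbb E(f(\tilde X)-f(X))^2\le\varepsilon^2$, this gives $\mathbb E(\hat f(X)-f(X))^2\le C\varepsilon^2$. Averaging over the auxiliary randomness yields a deterministic estimator with no larger risk.

*The rate.* Let $d\ge2$ and $2\le n\le e^d$. Choose $\varepsilon^2=C_1\log d/\log n$, with $C_1$ a large constant. Then $1/\varepsilon\le d$, so
$$(d/\varepsilon)^{C/\varepsilon^2}\le n^{2C/C_1}\le n .$$
If $\varepsilon\le1/2$, part (ii) applies. Otherwise the constant estimator $Y_1$ has risk at most $C\le4C\varepsilon^2$. ∎

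### A.3. Proof of Theorem 3

Choose
$$\tau=\varepsilon/\Gamma,\quad u=\varepsilon^2/\Gamma^2,\quad m=\lceil4\log(1/\varepsilon)\rceil,\quad s=u/m,\quad\eta=\varepsilon,\quad r=\lceil t_\eta/s\rceil,$$
and $\Psi(z)=z^m\Phi_r(z)$. This filter is admissible, $r\ge m$, and $n_0$ is within the stated bound. Keep the labels unchanged, so that $g(x)=\mathbb E[Y\mid\tilde X=x]$.

Proposition 3(ii) gives $\|\Psi(P_s)g-P_ug\|_2\le\varepsilon$. By (7), for $X'\sim\nu$ independent of the training sample,
$$\mathbb E\min\{1,|\hat g(X')-P_ug(X')|\}\le11\varepsilon. \tag{12}$$

*The classifier.* Given $X$, form $\tilde X$, run the diffusion from it for time $u$ to obtain $X'$, and output $\operatorname{sign}\hat g(X')$. By reversibility, $\mathbb E[Y\mid X']=P_ug(X')$. For $|v|\le1$ and any real $w$, we have $v\operatorname{sign}w\ge|v|-2\min(1,|v-w|)$. Hence (12) gives
$$\mathbb E[Y\hat\psi(X)]\ge\|P_ug\|_1-22\varepsilon. \tag{13}$$

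*Comparison with a smooth function.* Let $f:\mathbb R^d\to[-1,1]$ be smooth and Lipschitz. Let $\pi_y$ be the law of $X$ given $\tilde X=y$, and put $\tilde f(y)=\int f\,d\pi_y$. Differentiation gives $\nabla\tilde f(y)=\tau^{-2}\operatorname{Cov}_{\pi_y}(f,x)$.

The measure $\pi_y$ is $\tau^{-2}$-strongly log-concave. By Caffarelli's theorem [Caf00], it is a $\tau$-Lipschitz image of the standard Gaussian measure. The latter satisfies the classical inequalities
$$|\operatorname{Cov}(F_1,F_2)|\le\operatorname{Lip}(F_2)\,\mathbb E|\nabla F_1|,\qquad\mathbb E|F_1-\mathbb EF_1|\le2\,\mathbb E|\nabla F_1| .$$
Transporting them to $\pi_y$ and averaging over $y$ gives
$$\|\nabla\tilde f\|_1\le\int|\nabla f|\,d\mu,\qquad\mathbb E|f(X)-\tilde f(\tilde X)|\le2\tau\int|\nabla f|\,d\mu .$$
Since $|\tilde f|\le1$ and $|g|\le1$, inequality (5) yields
$$\|P_ug\|_1\ge\langle g,P_u\tilde f\rangle\ge\mathbb E[Yf(X)]-(2\tau+\sqrt{2u})\int|\nabla f|\,d\mu .$$
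By mollification, this holds for every Lipschitz $f$ with values in $[-1,1]$.

Now let $f$ approach a classifier $\psi$ with $\Gamma_\mu(\psi)\le\Gamma$. We obtain $\|P_ug\|_1\ge\mathbb E[Y\psi(X)]-4\varepsilon$. With (13), this gives $\mathbb P(\hat\psi(X)\ne Y)\le\mathbb P(\psi(X)\ne Y)+13\varepsilon$. ∎

### A.4. Proof of Corollary 2

For every $d$ and $\alpha>0$, finitely many samples suffice to estimate any log-concave density within total variation $\alpha$, with probability at least $1-\alpha$ [DKS17]. Replace the estimate by a nearly closest member $\hat\mu$ of a countable dense subset of the class in Assumption 1. With the same probability, $\hat\mu$ is within $3\alpha$ of $\mu$.

Run the procedure designed for $\hat\mu$, on the number $n$ of examples that it requires. Couple these examples and the test pair with pairs having design $\hat\mu$ and the same conditional law of the label. The two experiments coincide except with probability $Cn\alpha$.

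In regression, the loss is at most $(\varepsilon^{-1}+|f(X)-Y_0|)^2$, whose second moment is at most $C\varepsilon^{-4}$. So the risk increases by at most $C\varepsilon^{-2}\sqrt{n\alpha}$, which is at most $\varepsilon^2$ for small $\alpha$.

In classification, we must also account for the change of surface area. The proof in A.3 shows that the classifier built for $\hat\mu$ competes in correlation with every Lipschitz $f:\mathbb R^d\to[-1,1]$ satisfying $\int|\nabla f|\,d\hat\mu\le\Gamma$. We run it with $3\Gamma$ in place of $\Gamma$, and construct a suitable $f$.

Let $\Gamma_\mu(\psi)\le\Gamma$. Choose a smooth Lipschitz $f_1$ with values in $[-1,1]$, within $\varepsilon$ of $\psi$ in $L^1(\mu)$, and with $\int|\nabla f_1|\,d\mu\le2\Gamma$. We smooth $f_1$ in a way that bounds its Lipschitz constant uniformly.

Let $\nu'$ be the smoothing of $\mu$ at a level $\tau'$, with semigroup $P'_t$. Define $\tilde f_1$ as in A.3 at this level, and put $f=P'_u\tilde f_1$ with $u=\varepsilon^2/\Gamma^2$. For a convex potential one has the gradient bounds $|\nabla P'_uv|\le P'_u|\nabla v|$ and $|\nabla P'_uv|\le\|v\|_\infty/\sqrt{2u}$ [BGL14, Sections 3.2 and 4.7]. They give
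$$\int|\nabla f|\,d\nu'\le2\Gamma,\qquad\operatorname{Lip}(f)\le\Gamma/\varepsilon .$$
By (5) and the transfer inequalities of A.3,
$$\|f-\psi\|_{L^1(\mu)}\le\varepsilon+4\tau'\Gamma+2\sqrt2\,\varepsilon+\tau'\sqrt d\,\Gamma/\varepsilon .$$

As $\tau'\to0$, the measure $\nu'$ tends to $\mu$ in total variation. Take $\tau'$ so small that this distance is at most $\alpha$ and the last display is at most $5\varepsilon$. Then
$$\int|\nabla f|\,d\hat\mu\le2\Gamma+4\alpha\Gamma/\varepsilon\le3\Gamma\qquad\text{for }\alpha\le\varepsilon/4 .$$
So the classifier competes with $f$ under $\hat\mu$. By the coupling, its excess error over $\psi$ under $\mu$ is at most $C\varepsilon+Cn\alpha$. Taking $\alpha$ small concludes the proof. ∎

## B. Proof of Theorem 4

By (8), $h\le1/\beta\le1$. Hence $G$ is $1$-Lipschitz, and $T_0:=\ell_0h$ lies in $[T,2T]$. Let $Q$ be the transition operator of the Euler chain $u\mapsto\mathcal N(G(u),2hI)$.

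### B.1. Discretization

The following estimates are standard; see [Dal17] for the method.

**Lemma 2.** *Start the diffusion and the Euler chain at the same point, drawn from $\nu$.*

*(i) For $\ell h\le t_*$, their joint laws at the times $0,h,\dots,\ell h$ are within total variation $\delta$.*

*(ii) When they use the same Brownian increments, their expected distance at time $T_0$ is at most $\delta/2$.*

*Proof.* Write $\varphi_t$ for the stationary diffusion. Each coordinate function has Dirichlet energy one, so
$$\mathbb E|\varphi_t-\varphi_0|^2=2\sum_i\langle x_i,(I-P_t)x_i\rangle\le2dt .$$
Therefore the drift error $e_t=\nabla V(\varphi_t)-\nabla V(\varphi_{h\lfloor t/h\rfloor})$ satisfies $\mathbb E|e_t|^2\le2\beta^2dh$.

By Girsanov's theorem, the relative entropy of the sampled diffusion with respect to the Euler chain is at most $\frac14\int_0^{t_*}\mathbb E|e_t|^2dt\le t_*\beta^2dh/2$. Pinsker's inequality gives (i).

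Since $G$ is $1$-Lipschitz, the distance in (ii) is at most $\int_0^{T_0}|e_t|\,dt$. Its expectation is at most $2T\beta\sqrt{2dh}\le\delta/2$, because $t_*\ge130T$. ∎

Define an *ideal experiment* as follows. Draw $U_0\sim\nu$ and run the Euler chain forwards to $U_\ell$. Draw a label from the conditional law of $\tilde Y$ given $\tilde X=U_\ell$. Then perform steps 2–5 of Algorithm 1. In this experiment the $\gamma_k$ are independent standard Gaussian vectors, independent of $U_0$.

The stationary diffusion is invariant under time reversal. Applying Lemma 2(i) once in each direction shows that the real and ideal paths are within total variation $2\delta$. In both experiments the label has the same conditional law given the path. Over all examples, the two experiments are therefore within total variation
$$2n_0\delta\le2\eta. \tag{14}$$

### B.2. Mean and variance of the weights

**Lemma 3.** *In the ideal experiment, let $p(x)=\mathbb E\chi$. For every $x$,*
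$$\mathbb E[\chi R\tilde Y]=p(x)\,Q^\ell g(x),\qquad\mathbb E[\chi^2R^2]\le2 .$$
*Moreover, $\nu(p<1/2)\le4\eta$.*

*Proof.* Let $\Delta_k=U'_k-U_k$ and $\Delta=\Delta_{\ell_0}$. Let $S=(\ell-\ell_0)h$, so that $S\ge128T\ge64T_0$. For $k\ge\ell_0$,
$$\Delta_{k+1}=\frac{\ell-k-1}{\ell-k}\,\big(G(U'_k)-G(U_k)\big).$$
Thus $U'_\ell=U_\ell$. By induction, $|\Delta_k|\le|\Delta|(\ell-k)/(\ell-\ell_0)$, and so
$$\sum_k|a_k|^2\le|\Delta|^2/2S. \tag{15}$$

*Mean.* Condition on $U_0$. Each $a_k$ is a function of $\gamma_0,\dots,\gamma_{k-1}$. Under the probability with density $R$, the vectors $\gamma_k-a_k$ are therefore independent standard Gaussians, and $U'$ is an Euler chain started at $x$. Since $U'_\ell=U_\ell$,
$$\mathbb E[R\tilde Y\mid U_0]=\mathbb E[R\,g(U'_\ell)\mid U_0]=Q^\ell g(x).$$
Given $U_0$, the variable $\chi$ is independent of $(R,\tilde Y)$. This proves the first identity.

*Second moment.* Write
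$$R^2=\exp\Big(\sum_k\big(2a_k\cdot\gamma_k-2|a_k|^2\big)\Big)\exp\Big(\sum_k|a_k|^2\Big).$$
The first factor has conditional mean one given $U_0$, the $\bar\gamma_k$, and $\gamma_0,\dots,\gamma_{\ell_0-1}$. By (15),
$$\mathbb E[\chi^2R^2]\le\mathbb E\big[\chi^2e^{|\Delta|^2/2S}\big].$$

Given $U_0$, the vectors $\Delta$ and $\bar\Delta$ are independent and identically distributed. The endpoint of $\ell_0$ Euler steps is a $\sqrt{2T_0}$-Lipschitz function of its Gaussian inputs, by Cauchy–Schwarz and because $G$ is $1$-Lipschitz. So $\zeta=|\Delta|-|\bar\Delta|$ is a centered $4\sqrt{T_0}$-Lipschitz function of a standard Gaussian vector.

Gaussian concentration gives $\mathbb Ee^{\theta\zeta}\le e^{8T_0\theta^2}$ for all real $\theta$. Averaging over $\theta\sim\mathcal N(0,1/(32T_0))$ gives $\mathbb Ee^{\zeta^2/64T_0}\le\sqrt2$. When $\chi>0$ we have $|\bar\Delta|<1$, hence $|\Delta|^2\le2+2\zeta^2$. Therefore
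$$\mathbb E[\chi^2R^2]\le e^{1/S}\,\mathbb Ee^{\zeta^2/S}\le2 .$$

*Acceptance.* We have $1-\chi\le|\bar\Delta|$. Draw $x\sim\nu$ independently of $U_0$. Proposition 1 and Lemma 2(ii) give
$$\int(1-p)\,d\nu\le\sqrt{2de^{-T/2}}+\delta=\eta+\delta\le2\eta .$$
Markov's inequality concludes the proof. ∎

### B.3. Accuracy and cost

Work in the ideal experiment, at a point $x$ with $p=p(x)\ge1/2$. Put $g_j=Q^{js/h}g(x)\in[-1,1]$. Since $|\max(B_j,1/2)-p|\le|B_j-p|$,
$$\Big|\frac{A_j}{\max(B_j,1/2)}-g_j\Big|\le2|A_j-pg_j|+2|B_j-p| .$$
By Lemma 3, the right-hand side has expectation at most $(2\sqrt2+1)/\sqrt b\le4/\sqrt b$.

Lemma 2(i), applied to the two endpoints of the path, gives $\|Q^{js/h}g-P_{js}g\|_1\le2\delta$. Summing over $j$,
$$\mathbb E\Big[\mathbf 1_{p(\tilde X)\ge1/2}\,\big|\hat g(\tilde X)-\Psi(P_s)g(\tilde X)\big|\Big]\le\frac{4\Lambda}{\sqrt b}+2\Lambda\delta\le3\eta^2 .$$
By Markov's inequality and Lemma 3, the event in (7) has probability at most $3\eta+4\eta$ in the ideal experiment. By (14), its probability in the real experiment is at most $9\eta$. This proves (7).

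Each run of Algorithm 1 has $O(t_*/h)$ steps, and (8) gives
$$t_*/h\le q+\beta^2t_*^3\,d\,n_0^2/\eta^2 .$$
With the parameters of Appendix A, the total cost is as stated.

The classifier of A.3 also runs the diffusion for time $u=ms\le t_*$. We replace this by $u/h$ Euler steps. By Lemma 2(i), the error probability changes by at most $\delta\le\varepsilon$. ∎

### B.4. Inexact scores

Suppose that each call to $\nabla V$ has error at most $\omega$. Compare with the exact run that uses the same Gaussian draws.

The recursions in steps 1 and 4 are $1$-Lipschitz in the current state. So is the recursion in step 3, which reads
$$U'_{k+1}=U_{k+1}+\theta_k\big(G(U'_k)-G(U_k)\big)\qquad\text{with }\theta_k\in[0,1].$$
Hence every $U_k$, $U'_k$, $\gamma_k$, $a_k$ and $\chi$ changes by at most $\omega$ times a polynomial in $\ell$ and $1/h$.

In the ideal experiment, $\mathbb ER=1$ and $\mathbb E|\gamma_k|\le\sqrt d$. Also $|a_k|\le|x-U_0|/\sqrt{2h}$, and $\mathbb E|x-U_0|\le\sqrt{2d}$ for $x\sim\nu$. By Markov's inequality, a union bound and (14), all these quantities are polynomially bounded in the cost of the algorithm, except with probability $3\eta$.

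On that event, each $\log R$ changes by at most a polynomial multiple of $\omega$. The denominators in (9) are at least $1/2$. So an inverse-polynomial $\omega$ changes $\hat g$ by at most $\eta$, and (7) holds with $2\eta$ and $12\eta$ in place of $\eta$ and $9\eta$. The same estimate covers the perturbation, of size at most $u\omega$, of the test point $X'$ in A.3. Only the constants in Appendix A are affected.
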